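\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ls}{\mathcal{L}}
\newcommand{\Bag}{\mathrm{Bag}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\conv}{\mathrm{conv}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Bagged Interpolators Match Every Noise-Tolerant Learner\\ on Every Convex Class}
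\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is lost in regression by averaging black-box interpolators instead of running the best possible learner. For convex hypothesis classes, the answer is a constant factor. Fix any $L_p$ loss with $1<p<\infty$. If some learner, proper or not, comes within a constant factor of the best loss in the class plus a remainder, then bagging an arbitrary interpolator or empirical risk minimizer achieves the same remainder up to a constant. This holds class by class, for real or Hilbert-valued labels, with no logarithmic factors. As a consequence, the squared loss of bagged interpolators is controlled by the discrepancy of the class, which can be smaller than its Rademacher complexity by an unbounded factor. The median of three interpolators, which is optimal among aggregation procedures for the cutoff loss, does not have this optimality property.
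\end{abstract}

\section{Introduction}

A simple way to learn is to fit several models to random parts of the data and combine their predictions. \citet{HLZ26} studied this procedure for realizable regression. There each model is an \emph{interpolator}: an arbitrary hypothesis from a class $\cH$ that matches its training labels. For the cutoff loss at level $\gamma$, they showed that the median of three interpolators has error $O(d_\gamma/n)$, where $d_\gamma$ is the $\gamma$-graph dimension, and that this is optimal within a broad family of aggregation procedures. They also constructed classes on which general learners do arbitrarily better than that whole family.

These results leave two questions. The separating classes identify a hypothesis through the exact value of one label. Is aggregation as good as general learning on the classes used in regression, such as norm balls, shape-constrained classes and convex hulls of dictionaries? And what happens under the usual losses? Integrating a cutoff bound over $\gamma$ adds up the contributions of all scales, while the known lower bounds use one scale at a time. Already for bounded linear predictors in Hilbert space under the squared loss, the two differ by a factor $\ln n$.

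We answer both questions for all convex classes. Labels lie in a convex subset $\cY$ of a Hilbert space with norm $|\cdot|$; the basic case is $\cY=[0,1]$. For $1<p<\infty$ we write
\[
\ls_\cD(f)=\E_{(x,y)\sim\cD}|f(x)-y|^p,\qquad \ls^\star_\cD=\inf_{h\in\cH}\ls_\cD(h).
\]
The competitors are all learners $\hat f$ that satisfy an oracle inequality
\begin{equation}\label{eq:oracle}
\E_{S\sim\cD^n}\,\ls_\cD(\hat f(S))\le C\,\ls^\star_\cD+r\qquad\text{for every }\cD,
\end{equation}
where $C$ is a constant. We call such a learner \emph{noise-tolerant} and call $r$ its \emph{remainder}. On realizable data its expected loss is at most $r$. It may be improper, inefficient and tailored to $\cH$ and $p$.

\paragraph{Bagging is optimal among all noise-tolerant learners.}
For every convex class and every $C>1$, bagging any empirical risk minimizer satisfies \eqref{eq:oracle} with the smallest possible remainder, up to a factor depending only on $p$ and $C$. On realizable data, bagging any interpolator attains this remainder for all $p$ simultaneously. The comparison is at the same sample size if the hypotheses agree at some input, as linear predictors do at the origin. For other convex classes it is a comparison of rates. The optimal remainder is of order $W_{n+1}/n$, where $W_{n+1}$ is a shattering parameter that lets each point have its own scale.

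\paragraph{Discrepancy replaces Rademacher complexity.}
Under the squared loss, the remainder of bagging is bounded by a complexity in which the average over signs is replaced by the \emph{minimum} over signs. There is a class of linear predictors on which bagged interpolators have loss $O(1/n)$, although the squared Rademacher complexity is not $O(1/n)$.

\paragraph{Few interpolators suffice, but three do not.}
Under the squared loss, $O(\ln^3 n)$ interpolators suffice for real labels. For vector labels, order $n$ interpolators are sufficient and in general necessary. For real labels and every $p>2$, the median of three is suboptimal by an unbounded factor on convex classes.

\paragraph{The scope of the comparison is necessary.}
For vector labels, optimality fails against learners that may rely on exact labels. It also fails for $p=1$.

\section{Related Work}

The closest work is \citet{HLZ26}, which builds on the theory of realizable regression of \citet{Attias23}. Earlier results relate interpolation and noisy regression to the fat-shattering dimension \citep{BLW96,AB00}, and \citet{AHMW26} treat uniform convergence at the optimal scale. For the squared loss, \citet{SST10} bound the remainder of empirical risk minimization by $O(\mathfrak R_n^2\ln^3 n)$, where $\mathfrak R_n$ is the worst-case Rademacher complexity. \citet{ZKSS24} obtain sharp bounds of this kind for Gaussian linear models. These results do not show that one algorithm is within a constant factor of the optimum on every convex class. Guarantees of the form \eqref{eq:oracle} also appear in classification \citep{Long99} and in compressed sensing \citep{CDD09}.

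Bagging is due to \citet{Breiman96}. In realizable binary classification, suitable votes of consistent classifiers are optimal \citep{Hanneke16,Larsen23,AHLZ24,RZ26}, and \citet{Montasser26} extends this to adversarial robustness. We use the binomial bagging scheme of \citet{HS26} and, like them, compare a model's predictions at a point when the point is retained and when it is omitted. \citet{SBW24} prove that bagging is stable in Hilbert spaces. That subsampling damps higher-order interactions is classical; see \citet{BY02} and \citet{Su26}.

Our lower bound ends with the hypercube argument of \citet{Assouad83}. Measuring a convex set by its hardest box goes back to \citet{DLM90}, and extracting cubes from sign correlations is the subject of Elton's theorem \citep{Elton83,MV03}. Following a martingale from the center of the cube to a vertex is in the spirit of \citet{EG22}. The main new step here is a recursion along such a martingale. It bounds the out-of-bag error directly by the difficulty of the learning problem, without covering numbers.

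\section{Summary of Results}

Throughout, $a=\min\{1,p-1\}$. The letter $K$ denotes constants that depend only on their subscripts and may change between lines. For a sequence $v$ of vectors we write $\|v\|^p=\sum_i|v_i|^p$, and $\sigma$ is a uniformly random sign vector. Further conventions are in Appendix~\ref{app:def}.

\begin{definition}[Bagging]
For an algorithm $\cA$ and a training sequence $S$ of length $n$, let
\[
\Bag_\cA(S)=2^{-n}\sum_{T\subseteq[n]}\cA(S_T),
\]
where $S_T$ is the subsequence indexed by $T$. Let $\Bag^k_\cA(S)$ be the corresponding average over $k$ independent uniformly random sets $T$. The \emph{training loss} of $\cA$ is
\[
\widehat\ls_n(\cA)=\frac{2}{n+1}\,\E\sum_{i\in T}|\cA(S_T)(x_i)-y_i|^p,
\]
where $S\sim\cD^{n+1}$ and $T\subseteq[n+1]$ is uniformly random.
\end{definition}

The training loss is $0$ for an interpolator on a realizable distribution. It is at most $\ls^\star_\cD$ for an empirical risk minimizer (ERM).

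\begin{definition}[Soft shattering]\label{def:soft}
A sequence $(x_1,\dots,x_s)$ is \emph{softly shattered} by $\cH$ with \emph{widths} $v_1,\dots,v_s$ if there are centers $c_1,\dots,c_s$ and hypotheses $h_\sigma\in\cH$, $\sigma\in\{\pm1\}^s$, such that
\[
\E_\sigma\sum_{i=1}^s|h_\sigma(x_i)-c_i-\sigma_iv_i|^p\le4^{-p}\|v\|^p .
\]
For $x\in\cX^N$, the \emph{shattering weight} $W(x)$ is the supremum of $\|v\|^p$ over all softly shattered subsequences of $x$ and their widths. We put $W_N=\sup_{x\in\cX^N}W(x)$.
\end{definition}

Thus $W_N$ is the size of the largest box whose vertices the class can approximate on average. The sides of the box may have different lengths.

Our main theorem places no condition on the base algorithm, other than that it returns hypotheses from the class.

\begin{theorem}\label{thm:upper}
Let $\cH$ be convex and let $\cA$ be any algorithm with outputs in $\cH$. For every distribution $\cD$, every $n\ge0$ and every $0<\eps\le1$,
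\[
\E_{S\sim\cD^n}\,\ls_\cD(\Bag_\cA(S))\le(1+\eps)\,\widehat\ls_n(\cA)+\frac{K_p}{\eps^{\,p-1+p/a}}\cdot\frac{\E\,W(x_1,\dots,x_{n+1})}{n+1},
\]
where $x_1,\dots,x_{n+1}$ are independent inputs drawn from $\cD$.
\end{theorem}

A class that is not convex can be replaced by its convex hull in the definition of $W$, without changing $\cA$.

\paragraph{Proof overview of Theorem~\ref{thm:upper}:}
Fix $n+1$ examples and encode a bag by a sign vector. The out-of-bag error at $x_i$ differs from the in-bag error by twice the correlation $\mu_i$ between the $i$th sign and the prediction at $x_i$. We must bound $\|\mu\|$.

Keep a sparse random set $I$ of signs and average over the others. The result is still in $\cH$, by convexity. Averaging preserves $\mu_i$ for $i\in I$ and damps all other fluctuations. So either $\|\mu_I\|^p\le W$, or $\|\mu\|$ is a small multiple of the error of a single model.

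This is not yet useful, because a single interpolator may be arbitrarily bad. We therefore apply the same inequality to partially bagged models, in which each point has its own inclusion probability. The error of such a model is its training error plus a correlation term of the same kind as $\mu$. This gives a recursion, which we follow as the inclusion probabilities move from $1/2$ towards $\{0,1\}$. The error of a single model ends up multiplied by a factor that tends to zero. The full proof is in Appendix~\ref{app:upper}.

\medskip
We next show that no learner avoids the shattering weight. For $C\ge1$, define the \emph{minimax remainder}
\[
R_{n,C}=\inf_{\hat f}\sup_{\cD}\Big(\E_{S\sim\cD^n}\,\ls_\cD(\hat f(S))-C\,\ls^\star_\cD\Big).
\]
The infimum is over all learners, and the supremum is over finitely supported distributions on $\cX\times\cY$. A \emph{null point} is an input at which all hypotheses agree.

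\begin{theorem}\label{thm:lower}
Let $\cH$ be convex, $C\ge1$ and $x\in\cX^{n+1}$. Then
\[
\max_{0\le m\le n}(m+1)R_{m,C}\ge\frac{W(x)}{K_p\,C^{1/a}} .
\]
If $\cH$ has a null point, the same lower bound holds for $(n+1)R_{n,C}$. The hard distributions use only the points of $x$ and, in the second case, the null point.
\end{theorem}

\paragraph{Proof overview of Theorem~\ref{thm:lower}:}
Random labels at the vertices of a box cannot be predicted at unseen points. A softly shattered box is not directly a hard instance, since its approximation error is multiplied by $C$. The averaging step above reduces the relative approximation error below any prescribed constant, while retaining a constant fraction of the weight. The proof is in Appendix~\ref{app:lower}.

\medskip
The two theorems combine into the optimality statement.

\begin{corollary}\label{cor:main}
Let $\cH$ be convex and $C>1$. Put $r_n=R_{n,C}$ if $\cH$ has a null point, and $r_n=\max_{0\le m\le n}\frac{m+1}{n+1}R_{m,C}$ otherwise. Then $r_n=\Theta_{p,C}(W_{n+1}/(n+1))$, and:
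\begin{enumerate}
\item for every ERM $\cA$ and every $\cD$, we have $\E\,\ls_\cD(\Bag_\cA(S))\le C\,\ls^\star_\cD+K_{p,C}\,r_n$;
\item for every interpolator $\cA$ and every realizable $\cD$, we have $\E\,\ls_\cD(\Bag_\cA(S))\le K_{p,C}\,r_n$.
\end{enumerate}
\end{corollary}

In particular, with or without a null point, if some learner has remainder $O(n^{-\beta})$ with $0\le\beta\le1$, then so does bagging. Moreover, the order of $r_n$ does not depend on $C$. So a learner with any leading constant certifies that bagging achieves the same rate with leading constant $1+\eps$.

The corollary applies to minimum-norm interpolation in any normed space of functions, by taking $\cH$ to be the ball whose radius is the norm of the target. That algorithm needs to know neither the radius nor $p$. The corollary does not address $C=1$. With non-vanishing noise, least squares can have suboptimal excess risk \citep{BM93}.

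The shattering weight can be bounded by balancing signs. For $p=2$ and any class $\cH$, let
\[
\disc_N(\cH)=\sup_{x\in\cX^N,\ \|v\|\le1}\ \min_{\tau\in\{\pm1\}^N}\ \sup_{h,h'\in\cH}\ \sum_{i=1}^N\tau_i\langle v_i,h(x_i)-h'(x_i)\rangle .
\]

\begin{theorem}\label{thm:disc}
Let $p=2$. For every class $\cH$, convex or not, every algorithm $\cA$ with outputs in $\cH$, every $\cD$ and every $0<\eps\le1$,
\[
\E\,\ls_\cD(\Bag_\cA(S))\le(1+\eps)\,\widehat\ls_n(\cA)+\frac{K\,\disc_{n+1}(\cH)^2}{\eps^3(n+1)} .
\]
There is a convex real-valued class with $\sup_N\disc_N(\cH)<\infty$ and $\sup_n n\,\mathfrak R_n^2=\infty$.
\end{theorem}

The example rests on a Banach space constructed by \citet{Talagrand04}. It shows that the bound $\mathfrak R_n^2$, even with all logarithms removed, is not the optimal remainder.

We turn to the number of models that must be averaged.

\begin{theorem}\label{thm:finite}
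Let $p=2$, let $\cH$ be convex and let $\cA$ have outputs in $\cH$. Replacing $\Bag_\cA$ by $\Bag^k_\cA$ increases the expected loss by at most $2W_1/k$. If $\cY=[0,1]$, $\cA$ is an interpolator and $\cD$ is realizable, the increase is also at most
\[
\frac{K\ln^3(n+2)}{k}\cdot\frac{W_{n+1}}{n+1}.
\]
\end{theorem}

Hence the optimal remainder is attained with $n+1$ calls to the base algorithm, and with $O(\ln^3n)$ calls in the second case. In particular, it is attained efficiently whenever the class can be fitted efficiently.

Some growth in the number of calls is needed. Extending the terminology of \citet{HLZ26} to vector labels, an \emph{interpolating aggregation} runs $\cA$ on subsequences of $S$ and predicts at $x$ some point in the convex hull of the resulting predictions at $x$.

\begin{theorem}\label{thm:three}\leavevmode
\begin{enumerate}
\item For every $p>2$ and $M>0$, there are a convex class $\cH\subseteq[0,1]^\cX$, an interpolator, a realizable distribution and an integer $n$ with the following property. The median of three interpolators, trained on independent samples of size $n$, has expected loss greater than $M\,W_{n+1}/(n+1)$.
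\item For $p=2$ there are a convex Hilbert-valued class with $\sup_NW_N\le8$ and an interpolator with the following property. For every $k\ge1$ there is a realizable distribution on which every interpolating aggregation of $k$ calls has expected loss at least $1/(2k)$, at every sample size.
\end{enumerate}
\end{theorem}

\paragraph{Proof overview of Theorem~\ref{thm:three}:}
In the first construction the domain has $J$ levels, each with its own scale. The behavior of a hypothesis on the earlier levels determines a fraction $q$ of the next level on which it may be nonzero. An interpolator can err on that fraction of every level, so the median pays $q^2J$. A box in the convex hull can use the full height on essentially one level only, or height proportional to $q$ on all levels. Its weight is therefore $O(q+q^pJ)$. The second construction adapts the example of \citet{SSSS10} in which ERM fails. Both proofs are in Appendix~\ref{app:three}.

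\medskip
The last theorem shows that neither noise tolerance nor the condition $p>1$ can be dropped from Corollary~\ref{cor:main}.

\begin{theorem}\label{thm:limits}\leavevmode
\begin{enumerate}
\item For $p=2$ there is a convex Hilbert-valued class on which some learner has expected loss at most $2/(n+1)$ under every realizable distribution. Yet there is an interpolator such that, for every $n\ge1$, all interpolating aggregations have loss at least $1/2$ under some realizable distribution.
\item For $p=1$ there is a convex real-valued class on which some learner satisfies \eqref{eq:oracle} with $C=2$ and $r=3/(n+1)$, while some bagged interpolator has expected loss $\Omega(\ln n/n)$ under a realizable distribution.
\end{enumerate}
\end{theorem}

For real labels, we leave open whether noise tolerance can be dropped, and whether the median of three is optimal on every convex class when $p\le2$.

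\appendix

\section{Definitions}\label{app:def}

The label set $\cY$ is a convex subset of a separable real Hilbert space, and $\cH\subseteq\cY^\cX$ is nonempty. Centers and widths range over the whole Hilbert space. Sequences of inputs may contain repetitions, and $v_I$ is the restriction of $v$ to an index set $I$. We make the usual measurability assumptions and consider only distributions with $\ls^\star_\cD<\infty$.

Base algorithms are deterministic, are defined on the empty sequence, and may depend on the order of their input. A distribution is \emph{realizable} if $y=h(x)$ almost surely for some $h\in\cH$. An \emph{interpolator} returns a hypothesis that matches all training labels whenever one exists. In our examples we specify it only on the sequences that occur. An \emph{ERM} returns a minimizer of $\sum_i|h(x_i)-y_i|^p$ over $\cH$.

For a real-valued class, $\mathfrak R_n=\sup_{x\in\cX^n}\E_\sigma\sup_{h\in\cH}\frac1n\sum_i\sigma_ih(x_i)$. The \emph{$\gamma$-graph dimension} $d_\gamma$ is the largest $d$ for which there are $x_1,\dots,x_d$ and $h\in\cH$ with the following property: for each $b\in\{0,1\}^d$, some $h_b\in\cH$ satisfies $h_b(x_i)=h(x_i)$ when $b_i=0$, and $|h_b(x_i)-h(x_i)|>\gamma$ when $b_i=1$.

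A \emph{$\rho$-random set} contains each index independently with probability $\rho$, independently of all signs.

The following notation is used in several proofs. Given $x\in\cX^N$ and a family $(h_\sigma)_{\sigma\in\{\pm1\}^N}$ in a convex class $\cH$, put
\[
t_i(\sigma)=h_\sigma(x_i),\qquad \bar t_i=\E\,t_i(\sigma),\qquad \mu_i=\E\,\sigma_it_i(\sigma).
\]
We call $\mu$ the \emph{correlation vector} of the family. Note that
\begin{equation}\label{eq:labels}
\bar t_i+\sigma_i\mu_i=\E[t_i(\sigma)\mid\sigma_i]\in\cY .
\end{equation}
For $I\subseteq[N]$ and $i\in I$, put
\[
h^I_\sigma=\E[h_\sigma\mid\sigma_I]\in\cH,\qquad \Delta^I_i(\sigma)=h^I_\sigma(x_i)-\bar t_i-\sigma_i\mu_i .
\]
If the family softly shatters $x$ with centers $c$ and widths $v$, then $\mu_i-v_i=\E\,\sigma_i(t_i(\sigma)-c_i-\sigma_iv_i)$. Jensen's inequality then gives
\begin{equation}\label{eq:muv}
\|\mu-v\|\le\tfrac14\|v\| .
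\end{equation}

\section{Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The theorem follows from a deterministic leave-one-out inequality. Let $S^{-i}$ denote $S$ with its $i$th example deleted.

\begin{lemma}\label{lem:loo}
Let $\cH$ be convex, let $\cA$ have outputs in $\cH$, and let $S=((x_i,y_i))_{i\le N}$. Put
\[
\Lambda=\sum_{i=1}^N|\Bag_\cA(S^{-i})(x_i)-y_i|^p,\qquad U=2\,\E_T\sum_{i\in T}|\cA(S_T)(x_i)-y_i|^p,
\]
where $T\subseteq[N]$ is uniformly random. Then, for $0<\eps\le1$,
\[
\Lambda\le(1+\eps)U+K_p\,\eps^{-(p-1+p/a)}\,W(x).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Draw $S\sim\cD^N$ with $N=n+1$. For each $i$, the pair $(S^{-i},(x_i,y_i))$ consists of a sample of size $n$ and an independent test example. Hence $\E\Lambda/N$ is the expected loss of bagging with $n$ examples. Also $\E U/N=\widehat\ls_n(\cA)$. Take expectations in Lemma~\ref{lem:loo} and divide by $N$.
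\end{proof}

To prove Lemma~\ref{lem:loo}, we first show that averaging out most signs leaves an approximate box.

\begin{lemma}\label{lem:restrict}
Let $(h_\sigma)$ be a family in a convex class, let $0<\rho\le1$, and let $I$ be $\rho$-random. For every sequence of vectors $y=(y_1,\dots,y_N)$,
\begin{equation}\label{eq:restrict}
\E_{I,\sigma}\|\Delta^I(\sigma)\|^p\le2^p\rho^{1+a}\,\E\|t(\sigma)-y\|^p .
\end{equation}
Consequently,
\begin{equation}\label{eq:key}
\|\mu\|^p\le\frac{W(x)}{\rho}+8^p\rho^a\,\E\|t(\sigma)-y\|^p .
\end{equation}
\end{lemma}

\begin{proof}
For a Hilbert-valued function $f$ on a cube, define $Pf(I,\sigma)=\E[f\mid\sigma_I]-\E f$. As a linear map into functions of $(I,\sigma)$, $P$ has norm at most $2$ on $L_1$ and on $L_\infty$. On $L_2$, the Walsh expansion gives
\[
\E|Pf|^2=\sum_{A\ne\emptyset}\rho^{|A|}|\hat f(A)|^2\le\rho\,\E|f|^2 .
\]
These bounds also hold for functions with values in the complexified space. We apply the Riesz--Thorin theorem for vector-valued functions \citep[Section~2.2]{HNVW16}, between $L_1$ and $L_2$ if $p\le2$, and between $L_2$ and $L_\infty$ otherwise. It shows that the norm of $P$ on $L_p$ is at most $2^{1-\theta}\rho^{\theta/2}$, where $\theta=2\min\{1/p,1-1/p\}$. Since $p\theta/2=a$,
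\begin{equation}\label{eq:smooth}
\E|Pf|^p\le2^p\rho^a\,\E|f|^p .
\end{equation}

Fix $i$, and condition on $i\in I$ and on $\sigma_i$. The set $I\setminus\{i\}$ is then $\rho$-random in $[N]\setminus\{i\}$. By \eqref{eq:labels}, $\Delta^I_i=Pf$, where $f$ is $t_i-y_i$ viewed as a function of the other signs. Applying \eqref{eq:smooth} and averaging over $\sigma_i$ gives
\[
\E\big[\ind\{i\in I\}\,|\Delta^I_i|^p\big]\le\rho\cdot2^p\rho^a\,\E|t_i(\sigma)-y_i|^p .
\]
Summing over $i$ proves \eqref{eq:restrict}.

Now fix $I$. If $\E_\sigma\|\Delta^I\|^p\le4^{-p}\|\mu_I\|^p$, then the hypotheses $h^I_\sigma$ softly shatter $x_I$ with centers $\bar t_I$ and widths $\mu_I$, so $\|\mu_I\|^p\le W(x)$. Whether or not this happens,
\[
\|\mu_I\|^p\le W(x)+4^p\,\E_\sigma\|\Delta^I\|^p .
\]
Average over $I$, using $\E\|\mu_I\|^p=\rho\|\mu\|^p$ and \eqref{eq:restrict}, and divide by $\rho$.
\end{proof}

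\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Write $W=W(x)$, which we may assume to be finite.

\paragraph{Partially bagged models.}
For $\sigma\in\{\pm1\}^N$, let $h_\sigma=\cA(S_T)$ with $T=\{i:\sigma_i=-1\}$. For $z\in[-1,1]^N$, let $h_z$ be the expectation of $h_\sigma$ when the signs are independent with means $z_i$. Then $h_z\in\cH$, and $t_i(z)=h_z(x_i)$ is affine in each coordinate of $z$.

Write $z^{i,\pm}$ for $z$ with its $i$th coordinate set to $\pm1$, and define
\[
u_i(z)=t_i(z^{i,-})-y_i,\qquad g_i(z)=\tfrac12\big(t_i(z^{i,+})-t_i(z^{i,-})\big).
\]
Both functions are affine in each coordinate and do not depend on $z_i$. They satisfy
\begin{equation}\label{eq:split}
t_i(z)-y_i=u_i(z)+(1+z_i)\,g_i(z).
\end{equation}
Since $\Bag_\cA(S^{-i})(x_i)=t_i(0^{i,+})$, and since each index lies in $T$ with probability $1/2$,
\begin{equation}\label{eq:LU}
\Lambda=\|u(0)+2g(0)\|^p,\qquad U=\E_\sigma\|u(\sigma)\|^p .
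\end{equation}

\paragraph{One step.}
Let $\delta>0$ and $\max_i|z_i|+\delta\le1$. Consider the family $(h_{z+\delta\tau})$, indexed by uniformly random signs $\tau$. By \eqref{eq:split}, its correlation vector has coordinates
\[
\E\,\tau_it_i(z+\delta\tau)=\delta\,\E\,g_i(z+\delta\tau)=\delta\,g_i(z).
\]
Equation \eqref{eq:split} also gives $\|t(w)-y\|^p\le4^p(\|u(w)\|^p+\|g(w)\|^p)$ for every $w\in[-1,1]^N$. Thus \eqref{eq:key} yields, for every $0<\rho\le1$,
\begin{equation}\label{eq:step}
\delta^p\|g(z)\|^p\le\frac W\rho+32^p\rho^a\,\E_\tau\big[\|u(z+\delta\tau)\|^p+\|g(z+\delta\tau)\|^p\big].
\end{equation}

\paragraph{The recursion.}
Let $Z_0=0$ and $Z_k=Z_{k-1}+2^{-k}\tau^{(k)}$, where the $\tau^{(k)}$ are independent uniform sign vectors. Every coordinate of $Z_k$ has absolute value at most $1-2^{-k}$. Put $G_k=\E\|g(Z_k)\|^p$. By Jensen's inequality, $G_k\le\max_\sigma\|g(\sigma)\|^p<\infty$ for all $k$.

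Given $Z_k$, draw independent signs $\sigma_i$ with means $(Z_k)_i$. The coordinates of $Z_k$ are independent and centered, so $\sigma$ is uniform. Moreover, $u(Z_k)=\E[u(\sigma)\mid Z_k]$. Jensen's inequality and \eqref{eq:LU} therefore give
\begin{equation}\label{eq:train}
\E\|u(Z_k)\|^p\le U\qquad\text{for all }k\ge0 .
\end{equation}

Let $\kappa=4^{p/a}$ and $0<\alpha\le1/(2\kappa)$. Apply \eqref{eq:step} with
\[
z=Z_{k-1},\qquad\delta=2^{-k},\qquad\rho=\big(\alpha\,2^{-(k+5)p}\big)^{1/a},
\]
and take expectations. Since $a\le1$, we have $2^{kp}/\rho\le\kappa^{k+3}\alpha^{-1/a}$. Together with \eqref{eq:train}, this gives
\[
G_{k-1}\le\alpha\,G_k+\alpha\,U+\kappa^{k+3}\alpha^{-1/a}\,W .
\]
We iterate this inequality. The term $\alpha^kG_k$ tends to zero because $G_k$ is bounded. Hence
\begin{equation}\label{eq:G0}
\|g(0)\|^p=G_0\le\sum_{k\ge1}\alpha^{k-1}\big(\alpha U+\kappa^{k+3}\alpha^{-1/a}W\big)\le2\alpha\,U+2\kappa^4\alpha^{-1/a}\,W .
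\end{equation}

\paragraph{Conclusion.}
Set $\eta=\eps/(4p)$ and $\alpha=\eta^p/(2^{p+1}\kappa)$, so that $2(2\alpha)^{1/p}\le\eta$. By \eqref{eq:LU}, by \eqref{eq:train} with $k=0$, and by \eqref{eq:G0},
\[
\Lambda^{1/p}\le\|u(0)\|+2\|g(0)\|\le(1+\eta)U^{1/p}+\big(K_p\,\eta^{-p/a}W\big)^{1/p}.
\]
Convexity gives $(s+s')^p\le(1+\eta)^{p-1}s^p+(1+1/\eta)^{p-1}s'^p$ for $s,s'\ge0$. Since $(1+\eta)^{2p-1}\le e^{\eps/2}\le1+\eps$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc}}

A class and its convex hull have the same discrepancy. By Theorem~\ref{thm:upper}, the first claim therefore follows once we show, for convex $\cH$ and $p=2$, that
\begin{equation}\label{eq:Wdisc}
W_N\le2\,\disc_N(\cH)^2 .
\end{equation}

Let $(h_\sigma)$ softly shatter $s\le N$ points with centers $c$ and widths $v\ne0$. Call $\sigma$ \emph{good} if
\[
\sum_i|t_i(\sigma)-c_i-\sigma_iv_i|^2\le\|v\|^2/8 .
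\]
By Markov's inequality, more than $2^{s-1}$ sign vectors are good. The lemma of \citet{Pajor85} states that a subset of the cube shatters at least as many coordinate sets as it has elements. So the good vectors shatter more than half of the subsets of $[s]$, and hence they shatter two complementary sets. One of the two, say $I$, has $\|v_I\|\ge\|v\|/\sqrt2$.

For any $\tau\in\{\pm1\}^I$, choose good vectors $\sigma,\sigma'$ with $\sigma_I=\tau$ and $\sigma'_I=-\tau$. By the Cauchy--Schwarz inequality,
\[
\sum_{i\in I}\tau_i\langle v_i,t_i(\sigma)-t_i(\sigma')\rangle\ge2\|v_I\|^2-\frac{2\|v_I\|\,\|v\|}{\sqrt8}\ge\frac{\|v_I\|\,\|v\|}{\sqrt2}.
\]
Using $v_I/\|v_I\|$, padded with zeros, in the definition of discrepancy gives $\disc_N(\cH)\ge\|v\|/\sqrt2$. This proves \eqref{eq:Wdisc}.

For the second claim, \citet{Talagrand04} constructs a Banach space $X$ that has infratype $2$ but not type $2$. Infratype $2$ means that, for some constant $K$ and all finite sequences in $X$,
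\[
\min_{\tau}\Big\|\sum_i\tau_ix_i\Big\|_X\le K\Big(\sum_i\|x_i\|_X^2\Big)^{1/2}.
\]
Type $2$ is the same property with the minimum replaced by the average over signs. Let $\cX$ be the unit ball of $X$, and let $\cH$ be the unit ball of its dual. Then $\disc_N(\cH)\le2K$ for all $N$. If $n\,\mathfrak R_n^2$ were bounded, the type $2$ inequality would hold for vectors of equal norm. By a result of Pisier \citep[see][]{James78}, this implies type $2$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

The increase in expected squared loss is $V/k$, where $V$ is the variance of $\cA(S_T)(x)$ over $T$, averaged over $S$ and the test input. Any two hypotheses $h,h'$ shatter a single point $x$ exactly, with width $(h(x)-h'(x))/2$. Thus
\begin{equation}\label{eq:diam}
|h(x)-h'(x)|^2\le4W_1 .
\end{equation}
This gives $V\le2W_1$, which is the first claim.

For the second claim, write $N=n+1$ and $W=W_N$. We may assume $W>0$. We first show that
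\begin{equation}\label{eq:graph}
d_\gamma\le40W/\gamma^2\qquad\text{whenever }\gamma^2>4W/N .
\end{equation}
Take $d\ge1$ points, a witness $h$ and hypotheses $h_b$ as in the definition of $d_\gamma$. The two sets
\[
\{i:h_b(x_i)-h(x_i)>\gamma\}\qquad\text{and}\qquad\{i:h_b(x_i)-h(x_i)<-\gamma\}
\]
together determine $b$. So one of them takes at least $2^{d/2}$ different values as $b$ varies; by symmetry, say the first. Since $\sum_{j\le d/10}\binom dj<2^{d/2}$, the Sauer--Shelah lemma shows that these sets shatter a set $I$ of size $s=\min\{\lceil d/10\rceil,N\}$.

On $I$, the differences $h_b-h$ realize every pattern of being greater than $\gamma$ or at most $0$. For $w\in\mathbb R^I$, choosing the pattern according to the signs of $w$ gives a difference whose inner product with $w$ is at least $\gamma\sum_i\max\{w_i,0\}$. This is the support function of $[0,\gamma]^I$, so the convex hull of the differences contains that cube. Hence $s\gamma^2/4\le W$. Our assumption on $\gamma$ forces $s<N$, and \eqref{eq:graph} follows.

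We now use the bound of \citet[Appendix~B]{HLZ26} for a single interpolator. It states that, on $m$ examples from a realizable distribution and with probability at least $1-\delta$, the probability of an error larger than $\gamma$ is at most
\[
\frac8m\Big(d_\gamma\max\{2,\ln(2em/d_\gamma)\}^2+\ln(2/\delta)\Big).
\]
Its expectation is therefore at most $Kd_\gamma\ln^2(m+2)/(m+1)$. This is also valid when $m=0$ or $d_\gamma=0$.

In our case $m=|T|$, and $\E[1/(|T|+1)]\le2/N$. By \eqref{eq:diam}, errors larger than $2\sqrt W$ do not occur. The variance $V$ is at most the expected squared loss of $\cA(S_T)$. Integrating the tail and using \eqref{eq:graph}, we obtain
\[
V\le\frac{4W}N+\int_{2\sqrt{W/N}}^{2\sqrt W}2\gamma\cdot\frac{KW\ln^2(n+2)}{\gamma^2N}\,d\gamma\le\frac{KW\ln^3(n+2)}N .
\]
This proves the second claim. \qed

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}}\label{app:lower}

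\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(h_\sigma)$ softly shatter a subsequence of $x$ with centers $c$ and widths $v$. By \eqref{eq:muv} and Minkowski's inequality,
\begin{equation}\label{eq:start}
\|\mu\|\ge\tfrac34\|v\|,\qquad\E\|t(\sigma)-c\|^p\le(\tfrac54)^p\|v\|^p\le2^p\|\mu\|^p .
\end{equation}
Let $D$ be the quantity that we want to bound from below. It is nonnegative, because realizable distributions exist.

\paragraph{The hard distributions.}
Fix a nonempty set $I$ of indices of the subsequence. For the first claim put $M=|I|$, and for the second put $M=n+1$. Let $\cD_{I,\sigma}$ give mass $1/M$ to each example
\[
(x_i,\ \bar t_i+\sigma_i\mu_i),\qquad i\in I.
\]
In the second case, the remaining mass goes to the null point, labeled with the common value of the hypotheses. All labels lie in $\cY$, by \eqref{eq:labels}. Comparing with $h^I_\sigma$ shows that
\[
\ls^\star_{\cD_{I,\sigma}}\le\|\Delta^I(\sigma)\|^p/M .
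\]

\paragraph{The loss of any learner.}
Let $\sigma$ be uniform and generate $M-1$ examples by drawing their indices. A given $i\in I$ is never drawn with probability $(1-1/M)^{M-1}\ge1/3$. On that event, the prediction $w$ at $x_i$ is independent of $\sigma_i$. By convexity of the loss,
\[
\E_{\sigma_i}|w-\bar t_i-\sigma_i\mu_i|^p\ge|\mu_i|^p .
\]
Thus every learner has expected loss at least $\|\mu_I\|^p/(3M)$, on average over $\sigma$. It follows that
\[
D\ge M\,R_{M-1,C}\ge\tfrac13\|\mu_I\|^p-C\,\E_\sigma\|\Delta^I(\sigma)\|^p .
\]
The resulting bound on $D$ is trivially true for $I=\emptyset$ as well.

\paragraph{Averaging.}
Let $I$ be $\rho$-random. By \eqref{eq:restrict} with $y=c$, and by \eqref{eq:start},
\[
D\ge\rho\|\mu\|^p\big(\tfrac13-4^pC\rho^a\big).
\]
Choosing $\rho=(6\cdot4^pC)^{-1/a}$ gives $D\ge\frac\rho6(\frac34)^p\|v\|^p$. Taking the supremum over $v$ completes the proof.
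\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:lower} gives $W_{n+1}/(n+1)\le K_{p,C}\,r_n$. Both items now follow from Theorem~\ref{thm:upper} with $\eps=\min\{1,C-1\}$.

For the reverse inequality, apply Theorem~\ref{thm:upper} to algorithms that minimize the empirical loss up to an arbitrarily small slack. This gives $(m+1)R_{m,C}\le K_{p,C}W_{m+1}\le K_{p,C}W_{n+1}$ for every $m\le n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}

\begin{proof}[Proof of the first part]
Let $Q\ge2$ be an integer and put $q=1/Q$, $J=\lceil Q^{p-1}\rceil$ and $r=\lceil Q^{p+1}\rceil$.

\paragraph{The class.}
We define disjoint finite levels $X_1,\dots,X_J$ recursively, writing $X_{<j}$ for the union of the earlier levels. An element of $X_j$ is a pair $(\phi,l)$, where $\phi$ is a function from the subsets of $X_{<j}$ to $[Q]$, and $l\in[r]$. It is \emph{active} for $A\subseteq X_{<j}$ if $\phi(A)=1$. For a uniform element of $X_j$, these events are independent over $A$, and each has probability $q$.

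Let $\cX=\bigcup_jX_j$ and $\gamma_j=|X_j|^{-1/p}$. The level sizes at least double at each step. Hence $|X_J|\ge|\cX|/2$ and $\sum_j\gamma_j^p\le2/r$.

For $B\subseteq\cX$, write $B_{<j}=B\cap X_{<j}$. Call $B$ \emph{admissible} if, for every $j$, each point of $B\cap X_j$ is active for $B_{<j}$. Let $f_B$ equal $\gamma_j$ on $B\cap X_j$ and $0$ outside $B$. We take $\cH=\conv\{f_B:B\text{ admissible}\}$.

\paragraph{The loss of the median.}
Let $\cD$ be uniform on $\cX$ with all labels $0$, and let $n=\lfloor|\cX|/4\rfloor$. The interpolator returns $f_B$, where $B$ is built level by level by including every active point that is not in the sample.

Condition on the positions and values of the sample points in $X_{<j}$. This determines $B_{<j}$, and so determines which fraction $q$ of $X_j$ is active. Each active point is absent from the sample with conditional probability at least $1-n/|X_J|\ge1/2$. The average of $\Prob[x\in B]$ over $x\in X_j$ is therefore at least $q/2$.

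The median equals $\gamma_j$ at $x\in X_j$ whenever the first two interpolators do, which has probability $\Prob[x\in B]^2$. By Jensen's inequality, its expected loss is at least
\begin{equation}\label{eq:median}
\frac1{|\cX|}\sum_{j=1}^J|X_j|\,\gamma_j^p\,\frac{q^2}4\ge\frac{Jq^2}{16(n+1)}\ge\frac{Q^{p-2}\,q}{16(n+1)} .
\end{equation}
It remains to show that $W_N\le K_p\,q$ for every $N$. The claim then follows by taking $Q$ large.

\paragraph{Removing repetitions.}
Let $(h_\sigma)$ softly shatter a sequence with centers $c$ and widths $v$, and put $\xi_i=t_i(\sigma)-c_i-\sigma_iv_i$. Let $I$ index the first occurrence of each input. For $i\notin I$, let $i'$ be the preceding occurrence of the same input. Then $v_i=\E\,\sigma_i(\xi_{i'}-\xi_i)$, so
\[
|v_i|^p\le2^{p-1}\big(\E|\xi_i|^p+\E|\xi_{i'}|^p\big).
\]
Each index belongs to at most two such pairs. Summing gives $\|v_{I^c}\|^p\le2^p\,\E\|\xi\|^p\le2^{-p}\|v\|^p$. Thus $\|v_I\|\ge\|v\|/2$, and \eqref{eq:muv} gives $\|v\|\le4\|\mu_I\|$.

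\paragraph{Bounding the correlation vector.}
Write $h_\sigma=\E[f_B\mid\sigma]$ for a random admissible set $B$. For $x_i\in X_j$ we then have $\mu_i=\gamma_j\,\E\,\sigma_i\ind\{x_i\in B\}$. Put $\pi_j(A)=\Prob[B_{<j}=A]$, and let $j^\star$ be the largest $j\in[J]$ with $\pi_j(B_{<j})\ge q^2$. This is well defined, because $\pi_1(\emptyset)=1$. Also, $\pi_j(B_{<j})$ is nonincreasing in $j$.

On level $j$, split the expectation defining $\mu_i$ according to three events. We bound the contribution of each part to $\sum_{i\in I:\,x_i\in X_j}|\mu_i|^p$.

\begin{itemize}
\item \emph{The event $j^\star<j$.} The corresponding part of $\mu_i$ has absolute value at most
\[
\gamma_j\sum_{A:\,\pi_j(A)<q^2}\pi_j(A)\,\ind\{x_i\text{ is active for }A\}.
\]
For a uniform point of $X_j$, the sum has independent terms and mean at most $q$. Its squared coefficients add up to at most $q^2$. By Hoeffding's inequality its $L_p$ norm is at most $K_pq$. The contribution is therefore at most $K_pq^p$.

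\item \emph{The event $j^\star=j$.} This part has absolute value at most
\[
\gamma_j\sum_A\Prob[B_{<j}=A,\ j^\star=j]\,\ind\{x_i\text{ is active for }A\}.
\]
By Minkowski's inequality, its contribution is at most $q\,\Prob[j^\star=j]^p$.

\item \emph{The event $j^\star>j$,} which requires $j<J$. This part equals
\[
\gamma_j\sum_{A:\,\pi_{j+1}(A)\ge q^2}\ind\{x_i\in A\}\,\E\,\sigma_i\ind\{B_{<j+1}=A\},
\]
a sum over at most $Q^2$ sets. By Bessel's inequality, its Euclidean norm as a vector indexed by $i$ is at most $\gamma_j\sum_A\sqrt{\pi_{j+1}(A)}\le\gamma_jQ$. Since $p>2$, the contribution is at most $\gamma_j^pQ^p$.
\end{itemize}

Summing over the levels,
\[
\|\mu_I\|^p\le3^{p-1}\big(K_pq^pJ+q+2Q^p/r\big)\le K_p\,q .
\]
Hence $W_N\le K_p\,q$. Together with \eqref{eq:median}, this proves the first part.
\end{proof}

\begin{proof}[Proof of the second part]
Let $\cX$ be the set of subsets of $\mathbb N$, and let $\cY$ be the unit ball of $\ell_2$. For $w\in\cY$, let $h_w(x)$ be $w$ with all coordinates outside $x$ set to zero. The class $\cH=\{h_w:w\in\cY\}$ is convex.

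If $v_i'$ denotes $v_i$ with the coordinates outside $x_i$ set to zero, then $\E_\tau|\sum_i\tau_iv_i'|^2\le\|v\|^2$. Thus $\disc_N(\cH)\le2$, and $W_N\le8$ by \eqref{eq:Wdisc}.

Let the input contain each integer independently with probability $1-1/(2k)$, and let all labels be $0$. Almost surely, some integer belongs to none of the training inputs. The interpolator takes the least integer $j$ that belongs to none of the inputs it receives, and returns $h_{e_j}$, where $e_j$ is the $j$th basis vector.

The $k$ calls select integers $j_1,\dots,j_k$ independently of the test input. With probability at least $1/2$, the test input contains all of them. The $k$ predictions are then $e_{j_1},\dots,e_{j_k}$, and every convex combination of these has squared norm at least $1/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}

\begin{proof}[Proof of the first part]
We take the convex hull of a vector-valued version of the Cantor class of \citet{DSBS11}. Let $\cX=\mathbb N$. Choose orthonormal vectors $e_\ast$ and $e_A$, where $A$ ranges over the finite subsets of $\mathbb N$. Put $h_A(x)=e_\ast$ for $x\in A$ and $h_A(x)=e_A$ otherwise. Let $\cH=\conv\{h_A\}$.

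For the lower bound, let the input be uniform on $[2n]$ with label $e_\ast$. This distribution is realized by $h_{[2n]}$. The interpolator returns $h_A$, where $A$ is the set of its training inputs. At a point outside the sample, every call predicts a vector orthogonal to $e_\ast$. So every interpolating aggregation has loss at least $1$ there, and these points have mass at least $1/2$.

For the upper bound, let the target be $\sum_A\lambda_Ah_A$. The learner computes $\hat\lambda_A=\max_i\langle y_i,e_A\rangle$ and predicts
\[
e_\ast+\sum_A\hat\lambda_A\,(h_A(x)-e_\ast).
\]
We have $\hat\lambda_A=\lambda_A$ unless all training inputs lie in $A$, in which case $\hat\lambda_A=0$. The error at $x$ therefore has norm at most $\sqrt2\sum_A\lambda_A\ind\{x_1,\dots,x_n\in A,\ x\notin A\}$, and this sum is at most $1$. Writing $q_A$ for the mass of $A$, the expected squared loss is at most
\[
2\sum_A\lambda_A\,q_A^n(1-q_A)\le\frac2{n+1}.\qedhere
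\]
\end{proof}

\begin{proof}[Proof of the second part]
Let $\cH$ consist of the functions $[0,1]\to[0,1]$ with total variation at most $2$. Consider the learner that predicts the label of the nearest training point to the left, and $0$ if there is none. Ties, including ties with the test point, are broken by independent random keys. For $n+1$ examples in sorted order and any $h\in\cH$, its total leave-one-out loss is at most
\[
1+\sum_{i\ge2}|y_i-y_{i-1}|\le3+2\sum_i|h(x_i)-y_i| .
\]
Taking expectations gives \eqref{eq:oracle} with $C=2$ and $r=3/(n+1)$.

Now let the input be uniform on $[0,1]$, with label $0$. Let the interpolator return the indicator of a longest open interval that contains none of its training inputs. All predictions are nonnegative, so the loss of the bagged predictor is the average length of these intervals. This is at least the longest gap in the full sample, whose expectation is $\frac1{n+1}\sum_{j=1}^{n+1}\frac1j$.
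\end{proof}

\end{document}
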